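\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\newcommand{\lmo}{\operatorname{LMO}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Rates for the Frank-Wolfe Game in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear optimization calls are needed to solve the Frank-Wolfe game over a curved set, when curvature and smoothness are measured in a general norm. \citet{ALLW18} obtained error $O(1/T^2)$ from $T$ calls, and recent work has reached $O(1/T^4)$ for strongly convex objectives in the Euclidean norm. We show that for smooth convex objectives one can achieve $O(1/T^3)$ in every norm, and $O(1/T^{5-2/p})$ in the $\ell_p$ and Schatten $p$ norms with $1<p\le 2$. The constants do not depend on the dimension or on a condition number. A lower bound for randomized algorithms shows that these exponents are optimal. For objectives of condition number $\kappa$, we find that the optimal rate over all norms is $\min\{\kappa,T\}/T^4$, up to a factor $\log^2T$.
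\end{abstract}

\section{Introduction}

Two no-regret learners playing a zero-sum game against each other produce an approximate equilibrium \citep{FS99}, and they do so more quickly when each can predict the other's next move \citep{RS13,SALS15}. This principle is also a way of designing optimization methods. Minimizing a convex function $f$ over a set $\YY$ amounts to solving the game with payoff $g(x,y)=f^*(x)-\lr{x}{y}$. \citet{AW17} showed that one choice of learners for this game gives the method of \citet{FW56}, which touches $\YY$ only through a linear minimization oracle (LMO). The game is accordingly called the Frank-Wolfe (FW) game.

The main theorem of \citet{ALLW18} solves the FW game to accuracy $O(L(1+L/\sigma)/(\beta T^2))$ with $T$ LMO calls. It assumes that $f$ is $L$-smooth and $\sigma$-strongly convex, and that the squared gauge function of $\YY$, which serves as the regularizer, is $\beta$-strongly convex. Like the earlier $O(1/T^2)$ bound of \citet{GH15}, it allows a general norm, and its motivating examples are the $\ell_p$, Schatten $p$ and group norms with exponents in $(1,2]$. \citet{WA18} removed the strong convexity of $f$. \citet{M20} showed that the gauge condition is equivalent to strong convexity of the set.

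In the Euclidean norm the exponent has since been improved. For $\lambda$-strongly convex sets, \citet{GL26} proved that $L/(\lambda^2T^4)$ is the optimal rate when $L=\sigma$. \citet{P26b} obtained the rate $T^{-4}$ for every condition number $\kappa=L/\sigma$, with an additional factor of order $\kappa^{3/2}(\lambda D)^{-12}$, where $D$ is the diameter. Lower bounds for randomized algorithms are given by \citet{P26a,P26b}. These results can be moved to another norm by comparing it with a Euclidean one, but in $\ell_p^d$ the comparison costs a power of $d$. So does any use of strong convexity of $f$, because there $\kappa\ge d^{2/p-1}$.\footnote{Average the Hessian quadratic form, at a point where it exists, over all sign vectors. The result is at least $\sigma d^{2/p}$ and at most $Ld$.} To our knowledge, $O(1/T^2)$ has remained the best dimension-free rate for every $p<2$.

In this work we determine the optimal exponents, which turn out to depend on the norm.
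\begin{enumerate}
\item For $L$-smooth convex $f$ and $\lambda$-strongly convex $\YY$, we solve the FW game to accuracy $O(L/(\lambda^2T^3))$ with $T$ LMO calls, in \emph{every} norm. In the $\ell_p$ and Schatten $p$ norms the accuracy is $O(L/(\lambda^2T^{5-2/p}))$. In these norms, for fixed $p$, the number of gradients used to reach a given accuracy is within a $\log\log$ factor of the bound of \citet{WA18}, plus $O(1)$ per LMO call. If $f$ is strongly convex, we also obtain $O(\kappa L/(\lambda^2T^4))$ in every norm (Theorem~\ref{thm:main}).
\item No randomized algorithm can improve the exponent $5-2/p$, even if it knows $f$ completely and the sets have fixed gauge constant, inradius and diameter (Theorem~\ref{thm:lower}). Thus the Euclidean rate $T^{-4}$ fails for every $p<2$, and no exponent larger than $3$ holds in all norms. The factor $\kappa$ above is necessary as well (Corollary~\ref{cor:minimax}).
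\end{enumerate}

Our algorithm starts from an idea used in the Euclidean case by \citet{P26b}: the support function of a strongly convex set is smooth on any half-space that misses the origin, so one can accelerate in the dual. He uses it to compute projections. We work on the game directly, and divide the dual space according to the size of $\|x\|_*$. At small sizes we regularize with a power of the dual norm, as in \citet{NN85} and \citet{AGJ18}, and let the LMO player move less often than the others, as in sliding methods \citep{LZ16}. At large sizes we regularize with $f^*$ itself, which is strongly convex whatever the norm. The new exponents come from balancing these two regimes.

\subsection{Preliminaries}

Throughout, $\|\cdot\|$ is a norm on $\reals^d$ with dual $\|\cdot\|_*$, and $\YY$ is a compact convex set with more than one point. The function $f:\reals^d\to\reals$ is convex and $L$-smooth, meaning that $\|\nabla f(u)-\nabla f(v)\|_*\le L\|u-v\|$. If $\ell$ is the tangent of $f$ at $u$, then we have the standard inequalities
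\begin{equation}\label{eq:smooth}
\tfrac1{2L}\|\nabla f(v)-\nabla f(u)\|_*^2\ \le\ f(v)-\ell(v)\ \le\ \tfrac L2\|v-u\|^2 .
\end{equation}
A function is $\sigma$-strongly convex if at every $v$ it exceeds each of its tangents at $u$ by at least $\frac\sigma2\|v-u\|^2$. The notation $O(\cdot)$ hides absolute constants only.

\begin{definition}
$\YY$ is \emph{$\lambda$-strongly convex} if for all $u,v\in\YY$ and $\theta\in[0,1]$ it contains the ball of radius $\frac\lambda2\theta(1-\theta)\|u-v\|^2$ about $\theta u+(1-\theta)v$.
\end{definition}

\begin{definition}
Suppose that the origin is interior to $\YY$, so that the gauge $\gamma(y)=\inf\{c>0:y\in c\YY\}$ is finite. Then $\YY$ is \emph{$\beta$-Gauge} if $\gamma^2$ is $\beta$-strongly convex.
\end{definition}

We write $\lmo(x)$ for a minimizer of $\lr{x}{\cdot}$ over $\YY$, and $m(x)$ for the minimum. The following facts are known in various forms \citep{GH15,M20,LG23}. Appendix~\ref{app:sets} proves them with our constants.

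\begin{lemma}\label{lem:sets}
(a) If $\YY$ is $\lambda$-strongly convex and $z=\lmo(x)$, then $\lr{x}{y-z}\ge\frac\lambda2\|x\|_*\|y-z\|^2$ for all $y\in\YY$. The diameter of $\YY$ is at most $2/\lambda$.

(b) A $\beta$-Gauge set containing the ball of radius $r$ about the origin is $(\beta r/2)$-strongly convex, and its diameter is at most $\sqrt{8/\beta}$.

(c) A $\lambda$-strongly convex set of diameter $D$ with the origin in its interior is $\frac{2\lambda}{3D}$-Gauge.
\end{lemma}

We need two properties of the norm. The first governs the number of LMO calls. The second affects only the number of gradients.

\begin{definition}
Let $2\le q<\infty$ and $K\ge1$. The dual norm is \emph{$(q,K)$-convex} if for all $x,x'$
\begin{equation}\label{eq:qK}
\Big\|\frac{x+x'}2\Big\|_*^q+\Big\|\frac{x-x'}{2K}\Big\|_*^q\le\frac{\|x\|_*^q+\|x'\|_*^q}{2}.
\end{equation}
By convention, every dual norm is $(\infty,1)$-convex.
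\end{definition}

\begin{definition}
A \emph{$\Theta$-regularizer} is a $1$-strongly convex function $R$ with $0\le R(y)\le\frac\Theta2\|y\|^2$ on $\reals^d$.
\end{definition}

For the $\ell_p$ and Schatten $p$ norms with $1<p\le2$, the inequalities of Clarkson and McCarthy give \eqref{eq:qK} with $q=p/(p-1)$ and $K=1$. Moreover $\frac12\|\cdot\|^2$ is $(p-1)$-strongly convex, so we may take $\Theta=1/(p-1)$. See \citet{BCL94} for both facts. By John's theorem, every norm has a $d$-regularizer.

\paragraph{The oracle model.} An algorithm knows the norm and the constants of the problem. It learns about $\YY$ through the LMO, and about $f$ through \emph{gradient calls}, which return $f(u)$ and $\nabla f(u)$ at any $u\in\reals^d$. Its output must lie in $\YY$. We count oracle calls only. Unlike the method of \citet{ALLW18}, ours takes gradients outside $\YY$, and it solves auxiliary convex and convex-concave problems built from the norm, $R$ and earlier oracle answers. We assume that these are solved exactly, and make no claim about running time.

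\section{Regret Bounds for the FW Game}

\subsection{Equilibria and certificates}

Let $f^*(x)=\sup_{u\in\reals^d}\lr{x}{u}-f(u)$. In the FW game $g(x,y)=f^*(x)-\lr{x}{y}$, the $x$-player minimizes over $\reals^d$ and the $y$-player maximizes over $\YY$. We have $\inf_xg(x,y)=-f(y)$ and $\sup_{y\in\YY}g(x,y)=-\psi(x)$, where
\[
\psi(x):=m(x)-f^*(x)
\]
is concave and at most $\min_\YY f$. Hence $(x,y)\in\reals^d\times\YY$ is an \emph{$\epsilon$-equilibrium} exactly when $f(y)\le\psi(x)+\epsilon$, and in that case $y$ is an $\epsilon$-minimizer of $f$ over $\YY$.

A tangent of $f$ with slope $x$ is the function $\lr{x}{\cdot}-f^*(x)$. So if $\bar\ell$ is a convex combination of tangents and has slope $\bar x$, convexity of $f^*$ gives
\begin{equation}\label{eq:model}
\min_{y\in\YY}\bar\ell(y)\le\psi(\bar x).
\end{equation}

Given a target $\epsilon$, we call a number $v$ \emph{certified} once the algorithm holds a point $x$ with $v\le\psi(x)+\epsilon$. Any number that is at most the larger of two computed certified numbers is again certified. Our goal is to find $y\in\YY$ with $f(y)$ certified.

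\subsection{The learners}

We use the weights $\alpha_i=i$ of \citet{ALLW18}, and put $A_i=i(i+1)/2$. Note that $\alpha_i^2/A_i\le2$. A bar denotes a weighted average, as in $\bar u_n=A_n^{-1}\sum_{i=1}^n\alpha_iu_i$.

The player who holds the LMO will use \textsc{Optimistic-FTL}. She responds to a guess $\tilde S$ of the next cumulative loss vector $S'$, the current one being $S$. As for \textsc{FollowTheLeader} on curved sets \citep{HLGS17}, her regret is small when the cumulative vectors are long.

\begin{lemma}\label{lem:oftl}
Let $\YY$ be $\lambda$-strongly convex, $\tilde S\ne0$ and $z=\lmo(\tilde S)$. For all $S,S'$,
\[
\lr{S'-S}{z}\le m(S')-m(S)+\frac{\|S'-\tilde S\|_*^2}{2\lambda\|\tilde S\|_*}.
\]
\end{lemma}

\begin{proof}
Let $z'=\lmo(S')$. By Lemma~\ref{lem:sets}(a),
\[
\lr{S'}{z-z'}\le\|S'-\tilde S\|_*\|z-z'\|-\tfrac\lambda2\|\tilde S\|_*\|z-z'\|^2\le\frac{\|S'-\tilde S\|_*^2}{2\lambda\|\tilde S\|_*}.
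\]
Now use $\lr{S'}{z'}=m(S')$ and $\lr{S}{z}\ge m(S)$.
\end{proof}

We also use the dynamics of \citet{ALLW18} and \citet{WA18}, in which optimistic gradients are played against \textsc{BeTheRegularizedLeader}. We run them on all of $\reals^d$, with additional convex losses $\phi_i$. Fix a center $w$, and set $u_0=w$ and $E_0=2L\,R(\cdot-w)$. In round $i\ge1$, let
\begin{equation}\label{eq:dyn}
\ell_i=\text{the tangent of $f$ at }\frac{A_{i-1}\bar u_{i-1}+\alpha_iu_{i-1}}{A_i},\qquad
E_i=E_{i-1}+\alpha_i(\ell_i+\phi_i),\qquad u_i=\argmin_{\reals^d}E_i .
\end{equation}
Each round makes one gradient call. The next bound is the usual one for accelerated methods. It holds for every sequence satisfying \eqref{eq:dyn}, so $\phi_i$ may be chosen jointly with $u_i$.

\begin{lemma}\label{lem:dyn}
For every $n\ge1$ and $y\in\reals^d$,
\[
f(\bar u_n)+\frac1{A_n}\sum_{i=1}^n\alpha_i\big(\phi_i(u_i)-\phi_i(y)\big)\le\bar\ell_n(y)+\frac{2\Theta L\|y-w\|^2}{n^2}.
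\]
\end{lemma}

\begin{proof}
The point $\bar u_i$ differs from the point of tangency of $\ell_i$ by $\frac{\alpha_i}{A_i}(u_i-u_{i-1})$. By \eqref{eq:smooth} and $\ell_i\le f$,
\[
A_if(\bar u_i)\le A_{i-1}f(\bar u_{i-1})+\alpha_i\ell_i(u_i)+L\|u_i-u_{i-1}\|^2 .
\]
Since $E_{i-1}$ is $2L$-strongly convex with minimizer $u_{i-1}$,
\[
E_i(u_i)\ge E_{i-1}(u_{i-1})+\alpha_i\ell_i(u_i)+\alpha_i\phi_i(u_i)+L\|u_i-u_{i-1}\|^2 .
\]
Summing gives $A_nf(\bar u_n)+\sum_i\alpha_i\phi_i(u_i)\le E_n(u_n)\le E_n(y)$. Expand $E_n(y)$ and divide by $A_n\ge n^2/2$.
\end{proof}

\section{Faster convergence in the FW game}

In this section $\YY$ is $\lambda$-strongly convex, and $D\le2/\lambda$ is a known upper bound on its diameter. The dual norm is $(q,K)$-convex, and $R$ is a $\Theta$-regularizer.

\subsection{Solving the FW game one scale at a time}

\begin{theorem}\label{thm:main}
Let $Z=L/(\lambda^2\epsilon)\ge4$. Repeated calls to Algorithm~\ref{alg:halve} compute an $\epsilon$-equilibrium of the FW game, deterministically, at the following cost.
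\begin{enumerate}
\item[(i)] If $f$ is convex and $L$-smooth, the number of LMO calls is $O(T_\epsilon)$, where
\[
T_\epsilon=\min\Big\{Z^{1/3},\ (K^2Z)^{1/(3+2/q)}\Big\},
\]
and the number of gradient calls is $O\big(T_\epsilon+\sqrt{\Theta LD^2/\epsilon}\,\log\log Z\big)$.
\item[(ii)] If $f$ is also $\sigma$-strongly convex and $\kappa=L/\sigma$, a second choice of parameters uses $O((\kappa Z)^{1/4})$ LMO calls and $O\big((\kappa Z)^{1/4}+(\kappa+\sqrt{\Theta\kappa})\log Z\big)$ gradient calls.
\end{enumerate}
\end{theorem}

Taking the better of the two choices and applying Lemma~\ref{lem:sets}(b), we get the result in the setting of \citet{ALLW18}. (When $T$ is below an absolute constant, the two-call initialization in Section~\ref{sec:proof} suffices.)

\begin{corollary}\label{cor:gauge}
Let $\YY$ be a $\beta$-Gauge set containing the ball of radius $r$ about the origin. With $T\ge2$ LMO calls one can compute an $\epsilon$-equilibrium of the FW game with
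\[
\epsilon=O\Big(\frac{L}{\beta^2r^2}\cdot\frac{\min\{T,\ K^2T^{1-2/q},\ L/\sigma\}}{T^4}\Big),
\]
where $L/\sigma=\infty$ if $f$ is merely convex. In the $\ell_p$ and Schatten $p$ norms with $1<p\le2$, this is $O(L/(\beta^2r^2T^{5-2/p}))$.
\end{corollary}

The algorithm works with \emph{pairs} $(u,z)\in\reals^d\times\YY$, in which $u$ has a small objective value and $z$ is a feasible point near $u$. The \emph{direction} of a pair is a unit vector $e$ with $z-u=\|z-u\|e$, chosen arbitrarily if $z=u$. Each pair gives an affine upper bound $\psi(x)\le f(u)+\lr{x}{z-u}$. The maximum of this bound over $\|x\|_*\le G$ is
\[
V_G(u,z):=f(u)+G\|z-u\| .
\]

For tiny $G$ it is easy to find a pair with $V_G$ certified. We then raise $G$ in stages. At each stage, the only points $x$ not handled by the current pair are those with $\lr{x}{e}\ge G$. They form a convex set far from the origin, which is what Lemma~\ref{lem:oftl} requires. The subroutine \textsc{Cap} handles a bounded part of this set, at a cost that grows with $G$. The subroutine \textsc{HalfSpace} handles all of it, at a cost that decreases with $G$. We switch from the first to the second when their costs meet.

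\begin{algorithm}[h]
\caption{Halving the equilibrium gap}\label{alg:halve}
\begin{algorithmic}[1]
\STATE Input: a $2\epsilon$-equilibrium $(x^\circ,w)$, and integers $N,n\ge1$ and $J\ge0$
\STATE Set $G=\frac{8L}{\lambda N^2}$, $\ c_j=(3/2)^j$, $\ G_j=4^{1-c_j}G$, $\ N_j=\lceil2^{-c_j/2}N\rceil$, $\ M_j=\lceil n/N_j\rceil$
\STATE Run $n$ rounds of \eqref{eq:dyn} with $\phi_i=G_J\|\cdot-w\|$, and set $(u,z)=(\bar u_n,w)$
\FOR{$j=J-1,\dots,0$}
\STATE $(u',z')=\textsc{Cap}(e,G_{j+1},G_j,N_j,M_j)$, where $e$ is the direction of $(u,z)$
\STATE Let $\theta\in[0,1]$ minimize $\theta f(u)+(1-\theta)f(u')+G_j\|\theta(z-u)+(1-\theta)(z'-u')\|$
\STATE $(u,z)\leftarrow\theta(u,z)+(1-\theta)(u',z')$
\ENDFOR
\STATE $(y,s)=\textsc{HalfSpace}(e,N)$, where $e$ is the direction of $(u,z)$
\STATE With $\delta=\|z-u\|$, output $w^+=\frac{sz+\delta y}{s+\delta}$ (or $w^+=z$ if $s=\delta=0$) and the certificate of $f(w^+)$
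\end{algorithmic}
\end{algorithm}

\subsection{Small scales: regularizing with the dual norm}

Fix a unit vector $e$ and radii $0<G_-\le G_+$, and consider the nonempty compact convex set
\[
Q=\{\xi:\ \lr{\xi}{e}\ge G_-,\ \|\xi\|_*\le G_+\}.
\]
\textsc{Cap} adds to \eqref{eq:dyn} a player who chooses a multiplier $\xi\in Q$ for the constraint $u=z$. The rounds are grouped into $N$ blocks $I_t=\{(t-1)M+1,\dots,tM\}$ of weight $b_t=\sum_{i\in I_t}\alpha_i$, and the LMO is called once per block. The multiplier player's regularizer is
\[
h(\xi)=\Gamma\zeta^2N\Big(\frac{\|\xi\|_*}{G_+}\Big)^q,\qquad\text{where}\quad \Gamma=\frac{4M^2G_+^2}{\lambda G_-},\quad\zeta=KN^{-1/q}.
\]
When $(q,K)=(\infty,1)$ we take $h=0$ and $\zeta=1$.

\begin{algorithm}[h]
\caption{$\textsc{Cap}(e,G_-,G_+,N,M)$}
\begin{algorithmic}[1]
\STATE Set $F_0=h$ and $S_0=0$, and start \eqref{eq:dyn} afresh with center $w$
\FOR{$t=1,\dots,N$}
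\STATE Choose $\hat\xi_t\in\argmin_QF_{t-1}$, and set $z_t=\lmo(S_{t-1}+b_t\hat\xi_t)$
\FOR{$i\in I_t$}
\STATE Form $\ell_i$ as in \eqref{eq:dyn}, and let $(u_i,\xi_i)$ be a saddle point of
\[
\min_{u\in\reals^d}\max_{\xi\in Q}\ \frac{E_{i-1}(u)}{\alpha_i}+\ell_i(u)+\lr{\xi}{z_t-u}-\frac{F_{t-1}(\xi)}{b_t}
\]
\STATE Form $E_i$ as in \eqref{eq:dyn}, with $\phi_i=-\lr{\xi_i}{\cdot}$
\ENDFOR
\STATE Set $S_t=S_{t-1}+\sum_{i\in I_t}\alpha_i\xi_i$ and $F_t=F_{t-1}+\sum_{i\in I_t}\alpha_i\lr{\cdot}{u_i-z_t}$
\ENDFOR
\STATE Output $u'=\bar u_{NM}$ and $z'=A_{NM}^{-1}\sum_tb_tz_t$
\end{algorithmic}
\end{algorithm}

The saddle point exists because the payoff is continuous, strongly convex in $u$, and concave on the compact set $Q$. Finding it needs no oracle call.

\begin{lemma}\label{lem:cap}
Let $w\in\YY$. \textsc{Cap} makes $N$ LMO calls and $NM$ gradient calls. If $\bar x$ is the slope of $\bar\ell_{NM}$, then
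\[
\max_{\xi\in Q}\big\{f(u')+\lr{\xi}{z'-u'}\big\}\le\psi(\bar x)+\frac{2\Theta LD^2}{(NM)^2}+\frac{16K^2G_+^2}{\lambda G_-N^{1+2/q}} .
\]
\end{lemma}

\begin{proof}
Write $A=A_{NM}$. For $i\in I_t$ let $\tau_i=\|\xi_i-\hat\xi_t\|_*/(2G_+)\in[0,1]$, and put $\chi_t=\sum_{i\in I_t}\frac{\alpha_i}{b_t}\tau_i^2$. We bound the regret of each player.

\emph{The $u$-player.} By the saddle point property, $u_i$ minimizes $E_i$, so Lemma~\ref{lem:dyn} applies. Take $y=\lmo(\bar x)$ in it. Using \eqref{eq:model} and $\lr{S_N}{y}\ge m(S_N)$, we get
\begin{equation}\label{eq:cap1}
Af(u')-\sum_i\alpha_i\lr{\xi_i}{u_i}+m(S_N)\le A\psi(\bar x)+A\,\frac{2\Theta LD^2}{(NM)^2}.
\end{equation}

\emph{The LMO player.} Her guess $\tilde S_t=S_{t-1}+b_t\hat\xi_t$ satisfies
\[
\|\tilde S_t\|_*\ge\lr{\tilde S_t}{e}\ge A_{tM}G_-\ge t^2M^2G_-/2 .
\]
We have $S_t-\tilde S_t=\sum_{i\in I_t}\alpha_i(\xi_i-\hat\xi_t)$, so Jensen's inequality gives $\|S_t-\tilde S_t\|_*^2\le4G_+^2b_t^2\chi_t$. Since $b_t\le tM^2$, the error term of Lemma~\ref{lem:oftl} in block $t$ is at most $\Gamma\chi_t$. Summing,
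\begin{equation}\label{eq:cap2}
\sum_t\sum_{i\in I_t}\alpha_i\lr{\xi_i}{z_t}\le m(S_N)+\Gamma\sum_t\chi_t .
\end{equation}

\emph{The multiplier player.} We claim that for $i\in I_t$,
\begin{equation}\label{eq:growth}
F_{t-1}(\xi_i)\ge\min_QF_{t-1}+\Gamma(\tau_i^2-\zeta^2).
\end{equation}
This is clear if $\tau_i\le\zeta$, which covers $q=\infty$. Otherwise, note that $F_{t-1}$ is $h$ plus a linear function, and that its value at the midpoint of $\xi_i$ and $\hat\xi_t$ is at least its value at $\hat\xi_t$. Hence \eqref{eq:qK} gives
\[
F_{t-1}(\xi_i)-F_{t-1}(\hat\xi_t)\ge2\Gamma\zeta^2N(\tau_i/K)^q=2\Gamma\zeta^2(\tau_i/\zeta)^q\ge\Gamma\tau_i^2,
\]
which proves the claim.

The function $F_t$ is the average, with weights $\alpha_i/b_t$, of the functions $F_{t-1}+b_t\lr{\cdot}{u_i-z_t}$ for $i\in I_t$. By the saddle point property, the $i$th of these is minimized over $Q$ at $\xi_i$. So by \eqref{eq:growth},
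\[
\min_QF_t\ge\min_QF_{t-1}+\Gamma(\chi_t-\zeta^2)+\sum_{i\in I_t}\alpha_i\lr{\xi_i}{u_i-z_t}.
\]
Sum over $t$. Since $F_N(\xi)=h(\xi)+A\lr{\xi}{u'-z'}$ and $0\le h\le\Gamma\zeta^2N$ on $Q$, every $\xi\in Q$ satisfies
\begin{equation}\label{eq:cap3}
A\lr{\xi}{z'-u'}+\sum_t\sum_{i\in I_t}\alpha_i\lr{\xi_i}{u_i-z_t}\le2\Gamma\zeta^2N-\Gamma\sum_t\chi_t .
\end{equation}

When we add \eqref{eq:cap1}, \eqref{eq:cap2} and \eqref{eq:cap3}, all terms containing $\xi_i$, $\chi_t$ or $m(S_N)$ cancel. Dividing by $A\ge(NM)^2/2$ gives the lemma.
\end{proof}

\subsection{Large scales: regularizing with the conjugate}

If the $x$-player uses \textsc{BeTheRegularizedLeader} with a multiple of $f^*-\lr{\cdot}{w}$ as regularizer, her action is the gradient of $f$ at an average of $w$ and her opponent's actions. To keep this gradient in the half-space $\lr{x}{e}\ge G/2$, we push the point of evaluation along $e$ whenever necessary. For a shift $s\ge0$ we track the quantity
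\[
P(y,s):=f(y+se)-Gs .
\]

\begin{algorithm}[h]
\caption{$\textsc{HalfSpace}(e,N)$}
\begin{algorithmic}[1]
\STATE Set $G=\frac{8L}{\lambda N^2}$, $\ \mu=N^2/2$, $\ W_t=\mu+A_t$, and $(y,s)=(w,0)$
\FOR{$t=0,1,\dots,N$}
\IF{$t\ge1$}
\STATE $z_t=\lmo\big(\sum_{i=1}^{t-1}\alpha_ix_i+\alpha_tx_{t-1}\big)$
\STATE $(y,s)\leftarrow\big(W_{t-1}(y,s)+\alpha_t(z_t,0)\big)/W_t$
\ENDIF
\WHILE{$\lr{\nabla f(y+se)}{e}<G/2$}
\STATE \emph{Push:} $s\leftarrow s+G/(4L)$. If now $P(y,s)\le f(w)-\epsilon$, stop and output $(y,s)$
\ENDWHILE
\STATE $x_t=\nabla f(y+se)$
\ENDFOR
\STATE Output $(y,s)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:half}
Let $(x^\circ,w)$ be a $2\epsilon$-equilibrium and let $Z=L/(\lambda^2\epsilon)$. \textsc{HalfSpace} outputs $y\in\YY$ and $s\ge0$ with $P(y,s)$ certified. It makes at most $N$ LMO calls and $O(N+N^4/Z)$ gradient calls.
\end{lemma}

\begin{proof}
Clearly $y\in\YY$ and $s\ge0$ at all times. Consider a moment in round $t$ that is either the end of the round or immediately after a push, and let $k$ be the number of pushes so far. For the analysis, regard round $t$ as ending at this moment. For $i\le t$, let $p_i$, $s_i$ and $P_i$ be the values of $y+se$, $s$ and $P(y,s)$ at the end of round $i$. Let $\ell_i$ be the tangent of $f$ at $p_i$, with slope $x_i$, and let $\eta_i$ be the total length of the pushes in round $i$.

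A push starts from a point with $\lr{\nabla f}{e}<G/2$ and raises this quantity by at most $G/4$. Therefore
\begin{equation}\label{eq:push}
\eta_i\big(\lr{x_i}{e}-G\big)\le-\eta_iG/4 .
\end{equation}
In round $0$, convexity gives $f(p_0)\le f(w)+\eta_0\lr{x_0}{e}$, so $P_0\le f(w)-\eta_0G/4$. For $i\ge1$ we have
\[
W_ip_i=W_{i-1}p_{i-1}+\alpha_iz_i+W_i\eta_ie,\qquad W_is_i=W_{i-1}s_{i-1}+W_i\eta_i .
\]
The first identity gives $W_if(p_i)=W_{i-1}\ell_i(p_{i-1})+\alpha_i\ell_i(z_i)+W_i\eta_i\lr{x_i}{e}$. Bound $\ell_i(p_{i-1})$ by the left inequality in \eqref{eq:smooth}, subtract $G$ times the second identity, and use \eqref{eq:push} and $W_i\ge W_{i-1}\ge\mu$. We obtain
\begin{equation}\label{eq:half1}
W_iP_i\le W_{i-1}P_{i-1}+\alpha_i\ell_i(z_i)-\frac{\mu}{2L}\|x_i-x_{i-1}\|_*^2-\frac{\mu\eta_iG}4 .
\end{equation}

Each of $x_0,\dots,x_{t-1}$ satisfies $\lr{x}{e}\ge G/2$. So the vector sent to the LMO in round $i\le t$ has dual norm at least $A_iG/2$. It differs from $A_i\bar x_i$ by $\alpha_i(x_i-x_{i-1})$. Recall that $\ell_i(z_i)=\lr{x_i}{z_i}-f^*(x_i)$. Lemma~\ref{lem:oftl} and convexity of $f^*$ now give
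\begin{equation}\label{eq:half2}
\sum_{i=1}^t\alpha_i\ell_i(z_i)\le A_t\psi(\bar x_t)+\frac{2}{\lambda G}\sum_{i=1}^t\|x_i-x_{i-1}\|_*^2 .
\end{equation}
Our parameters satisfy $\frac{\mu}{2L}=\frac2{\lambda G}$. Summing \eqref{eq:half1} and inserting \eqref{eq:half2}, we find
\begin{equation}\label{eq:half3}
W_tP_t+\frac{\mu kG^2}{16L}\le\mu f(w)+A_t\psi(\bar x_t),
\end{equation}
where the last term is absent if $t=0$. Note also that $2\mu\le W_N\le3\mu$.

We first count pushes. The right side of \eqref{eq:half3} is at most $W_tf(w)$. If the $k$th push does not stop the algorithm, then $P_t>f(w)-\epsilon$ at that moment, so $k<48L\epsilon/G^2\le N^4/Z$. This proves the bound on gradient calls.

If the algorithm stops early, then $P\le f(w)-\epsilon\le\psi(x^\circ)+\epsilon$. Otherwise, apply \eqref{eq:half3} with $t=N$. By $f(w)\le\psi(x^\circ)+2\epsilon$, concavity of $\psi$ and $W_N\ge2\mu$,
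\[
P_N\le\psi\Big(\frac{\mu x^\circ+A_N\bar x_N}{W_N}\Big)+\epsilon .
\]
In both cases the output value is certified.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We first analyze one call to Algorithm~\ref{alg:halve}. Until the last paragraph, $\epsilon$ is the target of that call, and we assume only that $Z=L/(\lambda^2\epsilon)\ge1$.

\emph{Parameters.} In case (i), take
\[
N=\big\lceil(1024K^2Z)^{1/(3+2/q)}\big\rceil,\qquad n=\big\lceil2D\sqrt{\Theta L/\epsilon}\,\big\rceil,\qquad J=\min\{j\ge0:c_j\ge\log_2N\}.
\]
Here we replace $(q,K)$ by $(\infty,1)$ for this call if that makes $N$ smaller. In case (ii), take
\[
N=\big\lceil(1024\kappa Z)^{1/4}\big\rceil,\qquad n=\big\lceil4\sqrt{\Theta\kappa}\,\big\rceil,\qquad J=0 .
\]

\emph{The first pair.} By Lemma~\ref{lem:dyn} and convexity of the norm, the pair in line 3 satisfies, for all $y\in\reals^d$,
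\begin{equation}\label{eq:base}
V_{G_J}(u,z)\le\bar\ell_n(y)+G_J\|y-w\|+\frac{2\Theta L\|y-w\|^2}{n^2}.
\end{equation}
In case (i), let $y$ minimize $\bar\ell_n$ over $\YY$. Since $G_J\le4G/N^2$ and $D\le2/\lambda$, the middle term is at most $64Z\epsilon/N^4\le\epsilon/2$. The last term is at most $\epsilon/2$ as well. By \eqref{eq:model}, the slope of $\bar\ell_n$ certifies $V_{G_J}(u,z)$.

In case (ii), let $u^*$ minimize $f$ over $\reals^d$, so that $f(u^*)=\psi(0)$. Put $H=f(w)-f(u^*)$, and note that $\|w-u^*\|^2\le2H/\sigma$. Choose $y=u^*$ if $H\le2\epsilon$, and $y=w+\frac{2\epsilon}H(u^*-w)$ otherwise. Either way,
\[
\|y-w\|\le2\sqrt{\epsilon/\sigma},\qquad\bar\ell_n(y)\le f(y)\le\max\{\psi(0),\,f(w)-2\epsilon\}.
\]
Our choice of $N$ gives $G_J=G\le\sqrt{\sigma\epsilon}/4$. So the last two terms of \eqref{eq:base} are again at most $\epsilon/2$ each. If $V_{G_J}(u,z)\le f(w)-\epsilon$, then $x^\circ$ certifies it. If not, then $V_{G_J}(u,z)\le\psi(0)+\epsilon$, and $0$ certifies it.

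\emph{The loop.} It runs only in case (i). Suppose that $V_{G_{j+1}}(u,z)$ is certified at the start of iteration $j$. We have $G_j^2/G_{j+1}=4G\,2^{-c_j}$. Since $1+2/q\le2$, we also have $N_j^{1+2/q}\ge2^{-c_j}N^{1+2/q}$. The last error term of Lemma~\ref{lem:cap} is therefore at most
\[
\frac{64K^2G}{\lambda N^{1+2/q}}=\frac{512K^2Z\epsilon}{N^{3+2/q}}\le\frac\epsilon2 .
\]
The other error term is at most $\epsilon/2$ because $N_jM_j\ge n$. Hence $v=\max_{\xi\in Q}\{f(u')+\lr{\xi}{z'-u'}\}$ is certified.

Every $\xi$ with $\|\xi\|_*\le G_j$ either satisfies $\lr{\xi}{e}<G_{j+1}$ or lies in $Q$. Consequently
\[
\max_{\|\xi\|_*\le G_j}\min\big\{f(u)+\lr{\xi}{z-u},\ f(u')+\lr{\xi}{z'-u'}\big\}\le\max\{V_{G_{j+1}}(u,z),\,v\}.
\]
By the minimax theorem, the left side equals the minimum computed in line 6. By convexity of $f$, that minimum is at least the value of $V_{G_j}$ at the updated pair, which is thus certified. Since $G_0=G$, the value $V_G(u,z)$ is certified when we reach line 9, in both cases.

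\emph{The output.} The point $w^+$ lies in $\YY$, and $P(y,s)$ is certified by Lemma~\ref{lem:half}. If $s=\delta=0$, then $f(w^+)=V_G(u,z)$. Otherwise $u=z-\delta e$ gives $w^+=\frac{su+\delta(y+se)}{s+\delta}$, and so
\[
f(w^+)\le\frac{sf(u)+\delta f(y+se)}{s+\delta}=\frac{sV_G(u,z)+\delta P(y,s)}{s+\delta}\le\max\{V_G(u,z),\,P(y,s)\}.
\]
Thus $f(w^+)$ is certified, and $w^+$ forms an $\epsilon$-equilibrium with its certificate.

\emph{The cost of one call.} The series $\sum_j2^{-c_j/2}$ converges and $J=O(\log\log N)$, so there are at most $N+\sum_{j<J}N_j=O(N)$ LMO calls. As $N_jM_j\le n+N_j$, there are $O((J+1)n+N+N^4/Z)$ gradient calls. In case (i) we have $N=O(Z^{1/3})$, so $N^4/Z=O(N)$. In case (ii), $N^4/Z=O(\kappa)$.

\emph{Repeating.} Obtain a point $z_0\in\YY$ from any LMO call, and set $x^\circ=\nabla f(z_0)$ and $w=\lmo(x^\circ)$. Then $\psi(x^\circ)$ is the value at $w$ of the tangent at $z_0$, so \eqref{eq:smooth} gives $f(w)-\psi(x^\circ)\le LD^2/2\le2L/\lambda^2$. Now let $\epsilon$ and $Z$ be as in the theorem, and call Algorithm~\ref{alg:halve} with targets $2^{-k}L/\lambda^2$ for $k=0,1,\dots,\lceil\log_2Z\rceil$. Up to rounding, $N$ grows by a factor of at least $2^{1/4}$ from one call to the next, and in case (i) $n$ grows by a factor $\sqrt2$. Summing the costs proves the theorem.
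\end{proof}

\section{Matching lower bounds}

Can the Euclidean exponent $4$ be reached in other norms by a better algorithm? We show that it cannot. As in \citet{P26a}, algorithms may be randomized and may query arbitrary directions, and their output must be feasible for every instance and every random seed. We ask only for an approximate minimizer of $f$, so the bound applies to equilibria too.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1<p\le2$, $L,\lambda>0$, $T\ge1$ and $n=12T$. Consider $\reals^n$ with the $\ell_p$ norm, or $\reals^{n\times n}$ with the Schatten $p$ norm. There is an $L$-smooth and $Ln^{1-2/p}$-strongly convex quadratic $f$ such that, for every randomized algorithm that knows $f$ and makes at most $T$ LMO calls, there is a $\lambda$-strongly convex set $\YY$ on which its output $\hat y$ satisfies
\[
\mathbb{E}f(\hat y)-\min_\YY f\ \ge\ c\,(p-1)^2\,\frac{L}{\lambda^2T^{5-2/p}} .
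\]
For $\lambda=(p-1)/106$, after a translation known to the algorithm, the sets can be taken to be $\frac{p-1}{795}$-Gauge, to have diameter at most $5$, and to contain the ball of radius $1/106$ about the origin.
\end{theorem}

Thus, for each $p$, the exponent of $T$ in Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:gauge} is optimal. Letting $p$ vary gives the dependence on the condition number.

\begin{corollary}\label{cor:minimax}
Let $T\ge2$, $\kappa\in[1,\infty]$ and $\kappa'=\min\{\kappa,T\}$. Let $\mathcal{E}$ be the best expected error achievable with $T$ LMO calls, in the worst case over all dimensions, norms, $\lambda$-strongly convex sets, and $L$-smooth and $(L/\kappa)$-strongly convex objectives. For absolute constants $c,C>0$,
\[
c\left(\frac{\log(12T/\kappa')}{\log(12T)}\right)^2\frac{\kappa'L}{\lambda^2T^4}\ \le\ \mathcal{E}\ \le\ C\,\frac{\kappa'L}{\lambda^2T^4}.
\]
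\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, apply Theorem~\ref{thm:lower} with the $p\in(1,2]$ for which $n^{2/p-1}=\kappa'$. Then $T^{2/p-5}\ge\kappa'/n^4$ and $p-1\ge1-1/p=\log(n/\kappa')/(2\log n)$.
\end{proof}

The two sides agree up to a constant when $\kappa\le T^{1-a}$ for a fixed $a>0$. In general they differ by $O(\log^2T)$, and we do not know whether this factor can be removed.

\subsection{The hard sets}

Following \citet{GL26}, we hide a vector of weights in a constraint that is a squared norm plus a weighted $\ell_1$ norm. We adapt its scale to $p$, and add a fixed body so that the sets do not shrink as $T$ grows. (\citet{P26b} prevents shrinking in the Euclidean case by adding two coordinates.) The observation that LMO answers reveal only some weights, and lower bounds on the others, is from \citet{P26a}. We draw the weights independently, which makes the counting short.

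Write $y_1,\dots,y_n$ for the coordinates of a vector, or for the diagonal entries of a matrix. Write $y^{\rm off}$ for the off-diagonal part of a matrix, with $y^{\rm off}=0$ for vectors. Let $\mathbf1$ be the all-ones vector or the identity matrix, and let $\|\cdot\|_2$ be the Euclidean or Frobenius norm. Put
\[
q=\frac p{p-1},\qquad\omega=n^{-1/q},\qquad s=\frac{\omega}{6n}.
\]
For $a\in[\omega,48\omega]^n$ define $\YY_a=\Sc_a+\Cc$, where
\begin{align*}
\Sc_a&=\Big\{y:\ \tfrac12\|y\|^2+\textstyle\sum_ia_i|y_i|+\omega\|y^{\rm off}\|\le\omega s\Big\},\\
\Cc&=\Big\{y:\ \tfrac12\|y\|^2+\textstyle\sum_i\max\{\omega y_i,48\omega y_i\}\le0\Big\}.
\end{align*}
Both summands contain $0$. The next lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
The sets $\Sc_a$, $\Cc$ and $\YY_a$ are $\frac{p-1}{106}$-strongly convex, and $\|y\|\le s$ on $\Sc_a$. The set $\YY_a$ has diameter at most $5$ and contains the ball of radius $1/106$ about $-n^{-1/p}\mathbf1$. Every $y\in\YY_a$ satisfies $\sum_ia_iy_i\le\omega s$.
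\end{lemma}

Let the LMO return $0$ on the query $x=0$. For $x\ne0$, its answer is the sum of the unique minimizers of $\lr{x}{\cdot}$ over $\Sc_a$ and over $\Cc$. Only the first of these, which we call $z_a(x)$, depends on $a$. Define
\[
\pi(a,x)=\max_i\frac{|x_i|}{a_i},\qquad I(a,x)=\Big\{i:\ \frac{|x_i|}{a_i}>\Big(1-\frac1{3n}\Big)\pi(a,x)\Big\}.
\]

\begin{lemma}\label{lem:support}
If $x\ne0$ and $z=z_a(x)$, then $z_i=0$ for all $i\notin I(a,x)$. Consequently $z$ is determined by $x$, the set $I(a,x)$, and the weights indexed by that set.
\end{lemma}

\begin{proof}
The origin strictly satisfies the constraint defining $\Sc_a$, and $x\neq0$. So for some $\nu>0$, the vector $-\nu x$ is a subgradient of the constraint function at $z$. Consider its $i$th (diagonal) entry. The term $\frac12\|y\|^2$ contributes at most $\|z\|\le s\le a_i/(6n)$ in absolute value, and the term $\omega\|y^{\rm off}\|$ contributes nothing. The weighted sum contributes at most $a_i$ in absolute value, and exactly $a_i$ if $z_i\ne0$.

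It follows that $\nu\,\pi(a,x)\le1+\frac1{6n}$, while $\nu|x_i|/a_i\ge1-\frac1{6n}$ whenever $z_i\ne0$. Since $1-\frac1{6n}>(1-\frac1{3n})(1+\frac1{6n})$, each such $i$ belongs to $I(a,x)$. Hence $z$ is the unique minimizer over $\Sc_a\cap\{y:y_i=0\text{ for }i\notin I(a,x)\}$, and this set does not involve the other weights.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
First let $L=1$ and $\lambda=(p-1)/106$. Take
\[
f(y)=\tfrac12\|y-y^\circ\|_2^2,\qquad y^\circ=\tfrac{s}{3n}\mathbf1 .
\]
Since $\|\cdot\|_2\le\|\cdot\|\le n^{1/p-1/2}\|\cdot\|_2$, this function is $1$-smooth and $n^{1-2/p}$-strongly convex. Draw $a_1,\dots,a_n$ independently and uniformly from the grid $\{\omega(1+k/n):k=1,\dots,n\}$. The constraint function of $\Sc_a$ is at most $s^2/18+2\omega s/3\le\omega s$ at $y^\circ$. So $y^\circ\in\YY_a$ and $\min_{\YY_a}f=0$.

Fix the algorithm's seed. We say that a query $x$ \emph{reveals} the set $I(a,x)$ and the weights indexed by it, and we call the record of this information the \emph{history}. By Lemma~\ref{lem:support}, the history determines all past LMO answers, and hence the next query. Call an index $i$ \emph{light} if $a_i\le3\omega/2$.

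\emph{A query reveals at most three new light indices in expectation.} If all $x_i$ vanish, it reveals nothing, whatever $a$ is. Otherwise the revealed weights determine $\pi=\pi(a,x)>0$, and the condition $i\notin I(a,x)$ is just a lower bound on $a_i$. By induction, the weight vectors compatible with a history form a product set. In it the revealed weights are fixed, and each other weight ranges over a final segment of the grid.

Given the history and the next query $x$, condition further on the smallest index $i^*$ attaining $\pi(a,x)$, and on $a_{i^*}$. This fixes $\pi$ and adds the conditions $a_i\ge|x_i|/\pi$, which are strict for $i<i^*$. So each unrevealed $a_i$ with $i\ne i^*$ is still uniform on a final segment of the grid, all of whose points are at least $|x_i|/\pi$. If $i\in I(a,x)$, then
\[
a_i-\frac{|x_i|}{\pi}<\frac{a_i}{3n}<\frac\omega n .
\]
As $\omega/n$ is the grid spacing, $a_i$ must then be the first point of its segment. If that point is at most $3\omega/2$, the segment has more than $n/2$ points. Thus $i$ is light and revealed with conditional probability at most $2/n$. Summing over $i$, and adding one for $i^*$, proves the claim.

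The expected number of light indices is $n/2$. Let $U$ be the set of indices that are never revealed. Then $\mathbb{E}|U|\ge n/2-3T=n/4$. Since $|U|\le n$, we have $|U|\ge n/8$ with probability at least $1/8$.

\emph{Unrevealed weights force an error.} Suppose that $|U|\ge n/8$, and let $a'$ be obtained from $a$ by raising the weights indexed by $U$ to $48\omega$. Then $\Sc_{a'}\subseteq\Sc_a$. By Lemma~\ref{lem:support}, $\Sc_{a'}$ contains $z_a(x)$ for every nonzero query $x$ made on $\YY_a$. So the algorithm receives the same answers on $\YY_{a'}$ and returns the same point $\hat y$, which must therefore lie in $\YY_{a'}$. By Lemma~\ref{lem:hard},
\[
\sum_ia_i'\hat y_i\le\omega s,\qquad\text{whereas}\qquad\sum_ia_i'y_i^\circ\ge\frac n8\cdot48\omega\cdot\frac s{3n}=2\omega s .
\]
The Cauchy-Schwarz inequality gives $\|\hat y-y^\circ\|_2\ge s/(48\sqrt n)$. Hence
\[
\mathbb{E}_af(\hat y)\ge\frac18\cdot\frac{s^2}{2\cdot48^2\,n}=\frac{n^{-(3+2/q)}}{16\cdot48^2\cdot36},
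\]
and $3+2/q=5-2/p$. This holds for every seed, so some fixed $a$ satisfies the same bound in expectation over the seed.

The last sentence of the theorem follows from Lemmas~\ref{lem:hard} and~\ref{lem:sets}(c). For general $L$ and $\lambda$, dilate the sets and $y^\circ$ by $(p-1)/(106\lambda)$, and use the objective $\frac L2\|y-y^\circ\|_2^2$. The error is multiplied by $L(p-1)^2/(106\lambda)^2$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

\begin{proof}
(a) Choose a unit vector $e$ with $\lr{x}{e}=\|x\|_*$. For $\theta\in(0,1)$, the point
\[
z+\theta(y-z)-\tfrac\lambda2\theta(1-\theta)\|y-z\|^2e
\]
lies in $\YY$, so its inner product with $x$ is at least $\lr{x}{z}$. Divide the resulting inequality by $\theta$ and let $\theta\to0$.

For the diameter, given $y,y'\in\YY$, choose $x$ with $\|x\|_*=1$ and $\lr{x}{y-y'}=\|y-y'\|$, and let $z=\lmo(x)$. Then $\frac\lambda2\|y-z\|^2\le\lr{x}{y-z}\le\|y-z\|$. Hence $\|y-y'\|\le\lr{x}{y-z}\le\|y-z\|\le2/\lambda$.

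(b) Let $u,v\in\YY$ and $y=\theta u+(1-\theta)v$. Strong convexity gives $0\le\gamma^2(y)\le1-\frac\beta2\theta(1-\theta)\|u-v\|^2$. Taking $\theta=1/2$ bounds the diameter. Taking square roots gives $\gamma(y)\le1-\frac\beta4\theta(1-\theta)\|u-v\|^2$. Since $\gamma$ is subadditive and $\gamma\le\|\cdot\|/r$, the ball of radius $\frac{\beta r}4\theta(1-\theta)\|u-v\|^2$ about $y$ lies in $\YY$.

(c) Write two arbitrary points as $y=\rho z$ and $y'=\rho'z'$, where $\rho=\gamma(y)$, $\rho'=\gamma(y')$, and $z,z'$ lie on the boundary of $\YY$. Every subgradient of $\gamma^2/2$ at $y$ has the form $\rho v$, where $v$ is an outer normal at $z$ with $\lr{v}{z}=1$. In particular $\|v\|_*\ge1/D$. By part (a),
\begin{align*}
B:=\tfrac12\rho'^2-\tfrac12\rho^2-\lr{\rho v}{y'-y}&=\tfrac12(\rho'-\rho)^2+\rho\rho'\lr{v}{z-z'}\\
&\ge\tfrac12(\rho'-\rho)^2+\tfrac{\lambda}{2D}\rho\rho'\|z-z'\|^2 .
\end{align*}
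Also $\|y'-y\|\le D|\rho'-\rho|+\min\{\rho,\rho'\}\|z-z'\|$. By the Cauchy-Schwarz inequality and $D\le2/\lambda$,
\[
\|y'-y\|^2\le(2D^2+2D/\lambda)B\le6DB/\lambda .
\]
So $\gamma^2$ is $\frac{2\lambda}{3D}$-strongly convex.
\end{proof}

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\begin{proof}
Passing to the diagonal does not increase a Schatten norm. Together with H\"older's inequality, this gives $\omega\sum_i|y_i|\le\|y\|$ and $\|y^{\rm off}\|\le2\|y\|$. On $\Sc_a$ we have $\|y\|\le\sum_i|y_i|+\|y^{\rm off}\|\le s$. On $\Cc$ we have $\frac12\|y\|^2\le-\omega\sum_iy_i\le\|y\|$, so $\|y\|\le2$. The diameter of $\YY_a$ is therefore at most $4+2s\le5$.

Each of the two constraint functions is $\frac12\|y\|^2$ plus a convex $50$-Lipschitz function. So each is $(p-1)$-strongly convex, and $53$-Lipschitz on the ball of radius $3$. If $u,v$ belong to one of the two sets, its constraint holds at $\theta u+(1-\theta)v$ with slack at least $\frac{p-1}2\theta(1-\theta)\|u-v\|^2$. It therefore holds on the surrounding ball of radius $\frac{p-1}{106}\theta(1-\theta)\|u-v\|^2$, as this radius is less than $1$. Thus $\Sc_a$ and $\Cc$ are $\frac{p-1}{53}$-strongly convex.

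For $u=u^1+u^2$ and $v=v^1+v^2$ in $\Sc_a+\Cc$, the radii of the two balls add. Since $\|u^1-v^1\|^2+\|u^2-v^2\|^2\ge\frac12\|u-v\|^2$, the set $\YY_a$ is $\frac{p-1}{106}$-strongly convex.

The point $-n^{-1/p}\mathbf1$ has norm $1$, and the constraint function of $\Cc$ takes the value $\frac12-\omega n^{1-1/p}=-\frac12$ there. By the Lipschitz bound, the ball of radius $1/106$ about this point lies in $\Cc\subseteq\YY_a$.

Finally, $\sum_ia_iy_i\le\omega s$ on $\Sc_a$, and $\sum_ia_iy_i\le\sum_i\max\{\omega y_i,48\omega y_i\}\le0$ on $\Cc$. Adding the two inequalities gives the last claim.
\end{proof}

\end{document}
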